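# Homogeneity Tests for High-dimensional Distributions: Minimax Rates in the Pseudo-independence Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the pseudo-independence model $X=\mu_r+\Gamma_rZ$, populations can share their means and covariance matrices and still have different distributions. We find the minimax separation for testing equality of $R$ such distributions from $n$ observations in dimension $p$, measured by a categorically weighted squared distance between the parameters. We assume well-conditioned $\Gamma_r$, means of norm $O(\sqrt p)$, and comparable group sizes of at least 12. The unknown law of the coordinates of $Z$ is symmetric, satisfies a Poincaré inequality, and has excess kurtosis bounded away from zero. For $n\le cp$, the separation has the largest possible order, $p$. For $n\ge Cp$, it has order $p\sqrt R/n$. The transition therefore depends only on the pooled sample size, however many groups there are. Distribution-free tests, including all permutation tests, miss some alternatives of order $p$ as long as $n\le cp\sqrt R$. The optimal test involves a nonconvex search and is not claimed to be computationally efficient.

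*Key words and phrases:* High dimension, homogeneity, independent components, K-sample problem, minimax separation.

## 1. Introduction

Deciding whether a vector $X\in\mathbb R^p$ has the same distribution in $R$ populations amounts to testing its independence from a categorical label $Y$ (Cui, Li and Zhong, 2015). Guo, Song and Cui (2022) start from this observation and construct categorically weighted tests for mean vectors and covariance matrices, with $R$ fixed. They work in the model of Bai and Saranadasa (1996), where $X=\mu_r+\Gamma_rZ$ in population $r$ and $Z$ has independent coordinates. The first two moments determine $\Gamma_r$ only up to an orthogonal factor, and for non-normal $Z$ that factor changes the distribution. This paper asks how much data is needed to test the original hypothesis of equal distributions in the same model.

Many procedures compare the first two moments. Chen and Qin (2010) and Li and Chen (2012) treat two populations, and Hu et al. (2017) and Zhang et al. (2018) treat several. Cai and Ma (2013) show that $p/n$ is the optimal squared Frobenius separation for a one-sample normal covariance test when $p/n$ is bounded. The omnibus tests of Székely, Rizzo and Bakirov (2007) and Heller, Heller and Gorfine (2013) address entire distributions. However, Zhu and Shao (2021) and Yan and Zhang (2023) show that distance and kernel statistics may respond only to low-order moments in high dimensions. These findings concern particular statistics, and do not say what the best test can do.

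Other work studies the model itself. Auddy and Yuan (2023) prove that one mixing matrix can be estimated from $N\ge Cp$ observations, with optimal squared Frobenius error $p^2/N$. Comparing such estimates would require $n\gtrsim Rp$ and a separation of order $Rp^2/n$. Liu, Wang and Lopes (2026) give a one-sample goodness-of-fit test. Bubeck and Ganguly (2018) show that the inner products between $n$ vectors with independent log-concave coordinates are jointly close to normal in total variation when $n^3\log^2p=o(p)$. To our knowledge, the minimax separation for equality of distributions in this model has not been determined, even for $R=2$.

Under Conditions 1–3 below, we obtain three results.

1. If $n\le cp$, no test reliably detects all differences of the largest possible order, $p$.
2. If $n\ge Cp$, the optimal separation is $p\sqrt R/n$. This holds for any $R$, even when each group has only 12 observations.
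3. When $R$ is large, distribution-free tests cannot attain this performance. They need at least of order $p\sqrt R$ observations to detect differences of order $p$.

Section 2 defines the index and states the main theorems. Section 3 gives the bound on unknown rotations that underlies the impossibility results. Section 4 constructs the optimal test, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Homogeneity Test for Distributions

We condition on the labels and observe
$$
X_{ri}=\mu_r+\Gamma_rZ_{ri},\qquad i=1,\dots,N_r,\quad r=1,\dots,R. \tag{2.1}
$$
Each $\Gamma_r$ is $p\times p$, and all coordinates of all the $Z_{ri}$ are independent with a common law $F$. Write $n=\sum_rN_r$, $p_r=N_r/n$ and $\Sigma_r=\Gamma_r\Gamma_r^T$. The null hypothesis is
$$
H_0:\ X_{11},\dots,X_{R1}\text{ have the same distribution}. \tag{2.2}
$$
We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

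### 2.1 Measuring the difference between distributions

The indices of Guo, Song and Cui (2022) can be written as
$$
\mathcal U=\sum_{r<s}p_rp_s|\mu_r-\mu_s|^2,\qquad \mathcal V=\sum_{r<s}p_rp_s\|\Sigma_r-\Sigma_s\|_F^2 .
$$
We apply the same weights to the full parameter.

**Definition 1.** With $P$ ranging over the signed permutation matrices, let
$$
\mathcal D=\sum_{r<s}p_rp_s\Big\{|\mu_r-\mu_s|^2+\min_P\|\Gamma_r-\Gamma_sP\|_F^2\Big\}.
$$

**Lemma 2.1.** *Let $F$ be symmetric and non-normal with variance one, and let every $\Gamma_r$ be invertible. Then $\mathcal D=0$ if and only if (2.2) holds. If also $\|\Gamma_r\|\le B$ and $|\mu_r|\le B\sqrt p$ for some $B\ge1$, then $\mathcal U+\mathcal V\le4B^2\mathcal D$ and $\mathcal D\le4B^2p$.*

### 2.2 Main results for the homogeneity test for distributions

Fix constants $c_1,c_2>0$, $L\ge9/8$, $\Delta_0\in(0,1/8)$ and $B\ge2$.

**Condition 1.** We have $p\ge2$ and $R\ge2$. For every $r$, $N_r\ge12$ and $c_1/R\le p_r\le c_2/R$.

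**Condition 2.** The law $F$ is symmetric with variance one. Its excess kurtosis $\Delta=\int z^4\,dF-3$ satisfies $|\Delta|\ge\Delta_0$. It satisfies the Poincaré inequality $\operatorname{var}_F(g)\le L\int (g')^2\,dF$.

**Condition 3.** The singular values of every $\Gamma_r$ lie in $[1/B,B]$, and $|\mu_r|\le B\sqrt p$.

Condition 1 allows $R$ to be proportional to $n$. For $L\ge2$, Condition 2 covers the standardized uniform, logistic and Laplace laws. The numerical restrictions on $L$ and $\Delta_0$ serve only to include
$$
F_0=\tfrac12N(-\tfrac12,\tfrac34)+\tfrac12N(\tfrac12,\tfrac34)
$$
and slightly smoothed versions of it. This law has $\Delta=-1/8$. Its density is $e^{-V}$ with $8/9\le V''\le4/3$, so its Poincaré constant is at most $9/8$.

The unknown parameter is $(F,\mu_1,\Gamma_1,\dots,\mu_R,\Gamma_R)$, subject to Conditions 2 and 3. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\varepsilon_*^2$ is the infimum of those $\varepsilon^2>0$ for which some test has level $\alpha$ throughout $H_0$ and power at least $1-\beta$ whenever $\mathcal D\ge\varepsilon^2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,\beta,c_1,c_2,L,\Delta_0,B$.

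**Theorem 2.1.** *Under Conditions 1–3, there are constants $c$ and $C$ such that the following hold.*

*(a) If $n\le cp$, then*
$$
cp\le\varepsilon_*^2\le4B^2p .
$$
*The lower bound holds even when it is known that $F=F_0$, $\mu_r=0$ and $\Sigma_r=I_p$ for every $r$.*

*(b) If $n\ge Cp$, then*
$$
c\,\frac{p\sqrt R}{n}\le\varepsilon_*^2\le C\,\frac{p\sqrt R}{n}.
$$

Near $n\asymp p$, multiplying the sample size by a constant thus reduces the separation from order $p$ to order $\sqrt R$.

For fixed $R$, Theorem 3.1 of Guo, Song and Cui (2022) shows that their covariance test gains power when $\mathcal V$ is of order $p/n$, whatever the ratio of $p$ to $n$. Part (b) says that equality of entire distributions can be tested at that same order once $n\ge Cp$. Part (a) says that in the "large $p$, small $n$" regime no test can give a comparable guarantee.

Call a test *distribution-free* if it has level $\alpha$ whenever all $n$ observations are i.i.d., whatever their common law. Every permutation test has this property.

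**Theorem 2.2.** *Under Condition 1, there is a constant $c$ such that the following holds for $n\le cp\sqrt R$. Every distribution-free test has power less than $1-\beta$ at some parameter with $F=F_0$, all $\mu_r=0$, all $\Sigma_r=I_p$, and $\mathcal D\ge cp$.*

For large $R$, the range $Cp\le n\le cp\sqrt R$ is nonempty. In that range a test that uses model (2.1) attains separation $p\sqrt R/n$, whereas distribution-free tests remain at order $p$.

## 3. Information About an Unknown Rotation

### 3.1 Measuring the difference from a spherical distribution

Let $f$ be the density of a vector $Z$ with $p$ independent coordinates of law $F$. Let $O$ be uniformly distributed on the rotation group $SO(p)$, and put
$$
q(x)=E_Of(Ox).
$$
This is the spherical density with the same radial law as $Z$. Let $\bar P_n$ be the law of $(OZ_1,\dots,OZ_n)$, where the $Z_i$ are independent copies of $Z$ and one rotation acts on all of them.

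**Definition 2.** For a fixed rotation $O$, let
$$
K(O)=\int\frac{f(x)f(Ox)}{q(x)}\,dx .
$$

Then $E_OK=1$. Expanding the square of the likelihood ratio, as in Ingster and Suslina (2003), gives
$$
1+\chi^2(\bar P_n,q^{\otimes n})=E_OK(O)^n. \tag{3.1}
$$

### 3.2 Main result for an unknown rotation

**Condition 4.** The law $F$ has variance one and density $e^{-V}$, where $V$ is even and twice continuously differentiable, and $0<a\le V''\le b<2a$.

**Theorem 3.1.** *Under Condition 4, there are $c,C>0$ depending only on $F$ such that*
$$
\chi^2(\bar P_n,q^{\otimes n})\le C\,n^2/p^2\qquad\text{for }1\le n\le cp .
$$

Condition 4 is not an assumption of Theorems 2.1 and 2.2. Their proofs apply Theorem 3.1 only to $F_0$, which satisfies it.

The proof reduces $n$ observations to two. Condition 4 bounds the Hessian of $\log K$, uniformly in $p$. An Edgeworth expansion for two observations shows that the gradient of $\log K$ is typically of order $p^{-1/2}$. The second-order concentration argument of Bobkov, Chistyakov and Götze (2017) then controls (3.1) for all $n\le cp$.

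## 4. Implementation

Let $m=\lfloor\min_rN_r/12\rfloor$ and $M=Rm$, so that $M\ge c_1n/24$. From each group take three disjoint batches, numbered $0,1,2$, each consisting of $m$ quadruples of observations. For a quadruple $(X_1,\dots,X_4)$, put
$$
D=(X_1-X_2)/\sqrt2,\qquad D^+=(X_1-X_2+X_3-X_4)/2 .
$$
Let $\operatorname{ave}_j$ denote the average over the $M$ quadruples in batch $j$ of all groups.

### 4.1 Choosing common coordinates

For $u=(M/p)^{1/8}$ and $v\in\mathbb R^p$, define
$$
\hat s(v)=\operatorname{ave}_0(|v^TD|\wedge u)^2,\qquad
\hat\kappa(v)=4\operatorname{ave}_0\big\{(|v^TD|\wedge u)^4-(|v^TD^+|\wedge u)^4\big\}.
$$
Given a small constant $\delta>0$, consider the matrices $W$, with rows $w_i^T$, whose singular values lie in $[1/B,B]$ and which satisfy
$$
\sup_{|v|=1}|\hat s(W^Tv)-1|\le\delta .
$$
Choose among them a maximizer of $\min_i|\hat\kappa(w_i)|$, taking $W=I_p$ if the set is empty. Write $\hat\lambda=\min_i|\hat\kappa(w_i)|$ for the chosen $W$. The use of robust kurtosis estimates to work with $n\asymp p$ follows Auddy and Yuan (2023).

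Each row of $W$ is accurate only up to a small constant, so the total squared error of $W$ can be of order $p$. The next lemma shows that this crude accuracy suffices for comparing groups. Write $Q^{\circ3}$ for the entrywise cube of $Q$, and put
$$
G(Q)=QQ^T,\qquad H(Q)=Q^{\circ3}Q^T .
$$

**Lemma 4.1.** *There are $\delta_0\in(0,1)$ and $C$, depending only on $B$, with the following property. Let the $p\times p$ matrices $\bar G,\bar H$ satisfy $\|\bar G-I_p\|\le\delta_0$ and $\min_i\bar H_{ii}\ge1-\delta_0$. Define*
$$
e(Q)^2=\|G(Q)-\bar G\|_F^2+\|H(Q)-\bar H\|_F^2 .
$$
*Then, whenever $\|Q\|,\|Q'\|\le B^2$,*
$$
\min_P\|Q-Q'P\|_F\le C\{e(Q)+e(Q')\}.
$$

### 4.2 Testing for distributions

For each quadruple in batches 1 and 2, let $y=WD$ and $y^+=WD^+$, and form the feature
$$
\Psi=\big(X_1,\ yy^T,\ y^{\circ3}y^T\big)\in\mathbb R^{p+2p^2}.
$$
Let $\bar\Psi_{rj}$ be its average over batch $j$ of group $r$, and let $\bar\Psi_j=R^{-1}\sum_r\bar\Psi_{rj}$. Define
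$$
T=m\sum_{r=1}^R\langle\bar\Psi_{r1}-\bar\Psi_1,\ \bar\Psi_{r2}-\bar\Psi_2\rangle,\qquad
\hat\Delta=\frac4p\operatorname{ave}_1\big(|y|^4-|y^+|^4\big).
$$
The test rejects $H_0$ if
$$
T>t_0\,p\sqrt R\qquad\text{or}\qquad|\hat\Delta|-\hat\lambda>\delta_0\Delta_0/2. \tag{4.1}
$$
The first inequality detects differences between groups in the coordinates $W$. The second detects that the groups have no common system of independent components. Because the second comparison relies on the model, Theorem 2.2 does not apply to this test.

**Theorem 4.1.** *Under Conditions 1–3, the constants $\delta$, $t_0$ and $C$ can be chosen so that, for $n\ge Cp$, the test (4.1) has level $\alpha$ and has power at least $1-\beta$ whenever $\mathcal D\ge Cp\sqrt R/n$. The choice does not depend on $F$, $n$, $p$ or $R$.*

## 5. Conclusion

Under Conditions 1–3, the pooled sample size decides whether equality of distributions can be tested. Below a constant multiple of $p$, differences of maximal order can go undetected. Above a larger multiple, the optimal separation is $p\sqrt R/n$.

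Several questions are not settled here. We do not locate the transition inside the window $cp<n<Cp$. The rates are minimax over the unknown law $F$, and a particular known law may be easier. Skewed laws are not covered. Finally, we have no polynomial-time algorithm for $W$, the constants are not tuned for practice, and no numerical study is reported.

## 6. Supplementary Material

### S1. Proof of Lemma 2.1

By symmetry, $PZ$ has the law of $Z$, so $\mathcal D=0$ implies (2.2). Conversely, (2.2) implies that the means agree and that $\Gamma_s^{-1}\Gamma_rZ$ has the law of $Z$. The Darmois–Skitovich theorem then makes $\Gamma_s^{-1}\Gamma_r$ a signed permutation (Comon, 1994).

For the inequalities, use $\|\Sigma_r-\Sigma_s\|_F\le2B\|\Gamma_r-\Gamma_sP\|_F$. Also, each term in braces in Definition 1 is at most $4B^2p$, and $\sum_{r<s}p_rp_s\le1/2$. ∎

### S2. Proof of Theorem 3.1

In this subsection constants depend only on $F$. Since $1\le n\le cp$, we may assume that $p$ is large. We use three published facts.

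**(A)** If a density is proportional to $\exp\{-\gamma|x|^2/2-h(x)\}$ with $h$ convex, then $\operatorname{var}(g)\le\gamma^{-1}E|\nabla g|^2$. Moreover, centered linear forms $v^Tx$ are sub-Gaussian with variance proxy $|v|^2/\gamma$ (Bakry, Gentil and Ledoux, 2014).

**(B)** With the Frobenius metric, $SO(p)$ satisfies $\operatorname{Ent}(g^2)\le2\sigma^2E|\nabla g|^2$ with $\sigma^2=4/(p-2)$ (Meckes, 2019, Chapter 5). Hence a $k$-Lipschitz function $g$ has $\operatorname{var}(g)\le\sigma^2k^2$ and $Ee^{g-Eg}\le e^{\sigma^2k^2/2}$. If instead $|\nabla g|$ is $k$-Lipschitz and $2\sigma^2kn\le1$, then
$$
Ee^{n(g-Eg)}\le\exp\{2\sigma^2n^2E|\nabla g|^2\}. \tag{S.1}
$$
This combines inequalities of Bobkov and Götze (1999) and Aida, Masuda and Shigekawa (1994). See Bobkov, Chistyakov and Götze (2017), displays (2.5) and (2.6) and the proof of their Proposition 2.1.

**(C)** Consider i.i.d. vectors in a fixed dimension with mean zero, identity covariance and all moments finite. Suppose that some partial sum has a bounded density. Then, for every $J$, the density of the normalized sum of $p$ terms equals
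$$
\phi\Big(1+\sum_{j=1}^Jp^{-j/2}\pi_j\Big)+o(p^{-J/2})
$$
uniformly. Here $\phi$ is the standard normal density and the $\pi_j$ are the Edgeworth polynomials (Bhattacharya and Rao, 1976, Theorems 19.1 and 19.2).

**Step 1. Regularity of $\Phi=\log K$.** Put $U(x)=\sum_jV(x_j)$ and $\gamma=2a-b>0$. Each function $f(Ox)e^{b|x|^2/2}$ is log-convex. By Hölder's inequality, so is their average $q(x)e^{b|x|^2/2}$. Therefore the probability measure
$$
\nu_O(dx)=\frac{f(x)f(Ox)}{K(O)\,q(x)}\,dx
$$
is even and satisfies (A). The integrand of $K$ is at most $f(0)e^{-\gamma|x|^2/2}$, uniformly in $O$. So $K$ is twice continuously differentiable, and we may differentiate under the integral.

Let $y=Ox$ with $x\sim\nu_O$. Both $y$ and $\nabla U(y)$ have mean zero by symmetry, so (A) gives
$$
\|Eyy^T\|\le\frac1\gamma,\qquad \|E\nabla U(y)\nabla U(y)^T\|\le\frac{b^2}\gamma,\qquad \|Ey\nabla U(y)^T\|\le\frac b\gamma. \tag{S.2}
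$$
Let $A$ be skew-symmetric. Along the geodesic $e^{tA}O$, the derivatives of $\Phi$ at $t=0$ are
$$
\Phi'=-Eh_1,\qquad \Phi''=\operatorname{var}(h_1)-Eh_2,
$$
where
$$
h_1=\nabla U(y)^TAy,\qquad h_2=(Ay)^T\nabla^2U(y)Ay+\nabla U(y)^TA^2y .
$$
The nuclear norms of $A$ and $A^2$ are at most $\sqrt p\|A\|_F$ and $\|A\|_F^2$. Thus (S.2) gives $|Eh_1|\le C\sqrt p\|A\|_F$ and $|Eh_2|\le C\|A\|_F^2$. By (A) and (S.2),
$$
\operatorname{var}(h_1)\le\gamma^{-1}E\big|\nabla^2U(y)Ay+A^T\nabla U(y)\big|^2\le C\|A\|_F^2 .
$$
Consequently,
$$
|\nabla\Phi|\le C\sqrt p,\qquad\|\operatorname{Hess}\Phi\|\le C. \tag{S.3}
$$

By (B), $Ee^{j(\Phi-E\Phi)}\le e^{Cj^2}$ for every real $j$. Since $EK=1$, it follows that
$$
-C\le E\Phi\le0,\qquad EK^j\le C_j\quad\text{for every fixed real }j. \tag{S.4}
$$
Let $\mathcal L$ be the Laplace–Beltrami operator on $SO(p)$. From $\mathcal LK=K(\mathcal L\Phi+|\nabla\Phi|^2)$ we also obtain
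$$
\|\mathcal LK\|_2\le Cp^2. \tag{S.5}
$$

**Step 2. Two observations.** Let $\Lambda=d\bar P_2/dq^{\otimes2}$, and let $\tau^2$ be the variance of $z^2$ for $z\sim F$. By rotation invariance, $\Lambda(x,x')$ depends only on
$$
s=\frac{|x|^2-p}{\tau\sqrt p},\qquad s'=\frac{|x'|^2-p}{\tau\sqrt p},\qquad t=\frac{x^Tx'}{\sqrt p}.
$$
We claim that there is a function $\tilde\Lambda$ such that, in $L^2(q^{\otimes2})$,
$$
\|\Lambda-1\|_2\le C/p,\qquad\|\Lambda-\tilde\Lambda\|_2\le C/p^3, \tag{S.6}
$$
and which, for fixed $s,s'$, is a polynomial in $t$ of degree at most a constant $\ell_0$.

*Tails.* Let $\mathcal C$ be the set where $|s|,|s'|,|t|\le A_0\sqrt{\log p}$. Expanding the square and using rotation invariance,
$$
\int_{\mathcal C^c}\Lambda^2\,dq^{\otimes2}=E_O\big\{K^2\,\nu_O^{\otimes2}(\mathcal C^c)\big\}.
$$
Since $E_O\{K\nu_O(dx)\}=f(x)\,dx$, the Cauchy–Schwarz and Bernstein inequalities give
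$$
E_O\big\{K^2\nu_O(|s|>A_0\sqrt{\log p})\big\}\le(EK^3)^{1/2}\,P_f(|s|>A_0\sqrt{\log p})^{1/2}\le Cp^{-cA_0^2}.
$$
The same bound holds for $s'$. If $|s'|\le A_0\sqrt{\log p}$, then $|x'|^2\le2p$ for large $p$. For such $x'$, (A) gives $\nu_O(|t|>A_0\sqrt{\log p})\le2p^{-\gamma A_0^2/4}$.

Under $q^{\otimes2}$, bounds of the same form follow from Bernstein's inequality and concentration on the sphere. We can therefore fix $A_0$ so large that
$$
\int_{\mathcal C^c}\Lambda^2\,dq^{\otimes2}\le Cp^{-6},\qquad q^{\otimes2}(\mathcal C^c)\le Cp^{-12}. \tag{S.7}
$$

*Central region.* Let $g_3$ and $g_1$ be the densities of $(s,s',t)$ and $s$ under $f^{\otimes2}$. Let $\omega(t\mid s,s')$ be the conditional density of $t$ under $q^{\otimes2}$. Then
$$
\Lambda=\frac{g_3(s,s',t)}{g_1(s)\,g_1(s')\,\omega(t\mid s,s')}.
$$

Fact (C) applies to $g_3$. Indeed, the summand $((z^2-1)/\tau,(z'^2-1)/\tau,zz')$ has identity covariance. The density of $F$ is bounded by a multiple of a normal density. Hence the sum of three summands has a density bounded by a multiple of an affine image of the $2\times2$ Wishart density with three degrees of freedom, which is bounded. Likewise (C) applies to $g_1$.

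By symmetry and independence, the only mixed third cumulants that do not vanish are those of $(s,t,t)$ and $(s',t,t)$, and for one summand both equal $\tau$. So the first Edgeworth polynomial of $g_3$ is
$$
\pi(s)+\pi(s')+\tfrac\tau2(s+s')(t^2-1),
$$
where $\pi$ is the first Edgeworth polynomial of $g_1$.

Put $w=1+|s|+|s'|+|t|$. On $\mathcal C$ we have $\phi(s)\phi(s')\phi(t)\ge cp^{-3A_0^2/2}$. Taking $J\ge6+3A_0^2$ in (C) gives, on $\mathcal C$,
$$
\frac{g_3}{\phi(s)\phi(s')\phi(t)}=\Pi+O(p^{-3}),\qquad
\frac{g_1(s)}{\phi(s)}=1+\frac{\pi(s)}{\sqrt p}+O\Big(\frac{w^C}p\Big).
$$
Here $\Pi$ is the Edgeworth sum, a polynomial with bounded degree and bounded coefficients.

The cosine of the angle between two independent spherical vectors has density $c_p(1-z^2)^{(p-3)/2}$, where $c_p=\sqrt{p/2\pi}\,\{1+O(1/p)\}$. Put $\eta=(1+\tau s/\sqrt p)(1+\tau s'/\sqrt p)$. Then $\phi(t)/\omega=e^\vartheta$, where on $\mathcal C$
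$$
\begin{aligned}
\vartheta&=\log\frac{\sqrt{p/2\pi}}{c_p}+\frac{\log\eta}2-\frac{t^2}2+\frac{p-3}2\sum_{j\ge1}\frac1j\Big(\frac{t^2}{p\eta}\Big)^j\\
&=-\frac{\tau(s+s')(t^2-1)}{2\sqrt p}+O\Big(\frac{w^4}p\Big).
\end{aligned}
$$
When the three expansions are combined, all terms of order $p^{-1/2}$ cancel. Thus $|\Lambda-1|\le Cw^C/p$ on $\mathcal C$. Every moment of $w$ under $q^{\otimes2}$ is bounded in $p$. Together with (S.7), this proves the first bound in (S.6).

For the second bound, let $\tilde\vartheta$ be $\vartheta$ with the series cut after $j=4$. Define
$$
\tilde\Lambda=\frac{\phi(s)\phi(s')}{g_1(s)g_1(s')}\;\Pi\;\sum_{j=0}^6\frac{\tilde\vartheta^j}{j!}\qquad\text{if }|s|,|s'|\le A_0\sqrt{\log p},
$$
and $\tilde\Lambda=0$ otherwise. This is a polynomial in $t$ with bounded degree and bounded coefficients. On $\mathcal C$, we have $|\Lambda-\tilde\Lambda|\le Cp^{-3}$. The fourth moment of $\tilde\Lambda$ is bounded, so (S.7) gives $\int_{\mathcal C^c}\tilde\Lambda^2\,dq^{\otimes2}\le Cp^{-6}$. This proves (S.6).

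**Step 3. The gradient of $K$.** For a radius $\rho$, expand the function $\xi\mapsto(f/q)(\rho\xi)$ on the unit sphere in spherical harmonics, as $\sum_\ell Y_{\ell,\rho}$. Let $d_\ell$ be the dimension of the space of harmonics of degree $\ell$. Let $\rho,\rho'$ be independent copies of $|Z|$. Then $K=\sum_\ell K_\ell$, where
$$
K_\ell(O)=E_\rho\langle Y_{\ell,\rho},\,Y_{\ell,\rho}\circ O\rangle,\qquad
\mathcal LK_\ell=-a_\ell K_\ell,\qquad a_\ell=\ell(\ell+p-2)/2 .
$$
By Schur's orthogonality relations, the $K_\ell$ are orthogonal and
$$
\|K_\ell\|_2^2=d_\ell^{-1}E_{\rho,\rho'}\langle Y_{\ell,\rho},Y_{\ell,\rho'}\rangle^2 .
$$
The same relations give
$$
\Lambda(\rho\xi,\rho'\xi')=\sum_\ell\langle Y_{\ell,\rho},Y_{\ell,\rho'}\rangle\,P_\ell(\xi^T\xi').
$$
Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. These polynomials are orthogonal, with $EP_\ell(\xi^T\xi')^2=1/d_\ell$.

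Thus $K_\ell$ has the same norm as the $\ell$th term of $\Lambda$. The function $\tilde\Lambda$ is orthogonal to all terms with $\ell>\ell_0$. So (S.6) gives
$$
\sum_{\ell\ge1}\|K_\ell\|_2^2\le Cp^{-2},\qquad\sum_{\ell>\ell_0}\|K_\ell\|_2^2\le Cp^{-6}.
$$
By the Cauchy–Schwarz inequality and (S.5),
$$
E|\nabla K|^2=\sum_\ell a_\ell\|K_\ell\|_2^2\le Ca_{\ell_0}p^{-2}+Cp^{-3}\|\mathcal LK\|_2\le C/p .
$$

**Step 4. Conclusion.** By (S.4),
$$
(E|\nabla\Phi|)^2\le E|\nabla K|^2\,EK^{-2}\le C/p .
$$
By (S.3), $|\nabla\Phi|$ is $C$-Lipschitz, so its variance is at most $C/p$. Hence $E|\nabla\Phi|^2\le C/p$. For $n\le cp$, inequality (S.1) and $E\Phi\le0$ give $EK^n\le\exp(Cn^2/p^2)$. Now apply (3.1). ∎

### S3. Proof of Lemma 4.1

Put $B_1=B^2+1$. Let $Q,Q'$ have norm at most $B_1$, and write $E=Q-Q'$. Then
$$
H(Q)-H(Q')=Q^{\circ3}E^T+(Q^{\circ3}-Q'^{\circ3})Q'^T. \tag{S.8}
$$
The absolute row and column sums of $Q^{\circ3}$ are at most $B_1^3$, so $\|Q^{\circ3}\|\le B_1^3$. It follows that $G$ and $H$ are $C$-Lipschitz in Frobenius norm on this set. Both are unchanged when $Q$ is replaced by $QP$.

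**Step 1. Aligned matrices.** Call $Q$ *aligned* if $\|Q\|\le B_1$ and, for every $i$, its $i$th row is within distance $\eta$ of the $i$th coordinate vector. The constant $\eta\le1$ will be chosen shortly.

Let $Q,Q'$ be aligned. The off-diagonal absolute row and column sums of $Q^{\circ3}$ are at most $\eta B_1^2$, so $\|Q^{\circ3}-I_p\|\le C\eta$. The entries of $Q^{\circ3}-Q'^{\circ3}$ are bounded by $3\eta^2|E_{il}|$ off the diagonal and by $12|E_{ii}|$ on it.

Writing $E_i,Q_i,Q_i'$ for rows, we have $G(Q)_{ii}-G(Q')_{ii}=\langle E_i,Q_i+Q_i'\rangle$. Hence
$$
|E_{ii}|\le\tfrac12|G(Q)_{ii}-G(Q')_{ii}|+\eta|E_i| .
$$
Substituting these bounds in (S.8) gives
$$
\|H(Q)-H(Q')\|_F\ge(1-C\eta)\|E\|_F-C\|G(Q)-G(Q')\|_F .
$$
Fix $\eta$ so that $C\eta\le1/2$. Then $\|Q-Q'\|_F\le C\{e(Q)+e(Q')\}$ for aligned matrices.

**Step 2. General matrices.** Let $\|Q\|\le B^2$. Call row $i$ *bad* if row $i$ of $G(Q)-\bar G$ or of $H(Q)-\bar H$ has an entry exceeding $\delta_0$ in absolute value. There are at most $e(Q)^2/\delta_0^2$ bad rows.

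Any other row satisfies $\sum_lQ_{il}^2\le1+2\delta_0$ and $\sum_lQ_{il}^4\ge1-2\delta_0$. Hence $\max_lQ_{il}^2\ge1-4\delta_0$, and the row is within $C\sqrt{\delta_0}$ of a signed coordinate vector. Two such rows have inner product at most $2\delta_0$ in absolute value. For small $\delta_0$, they therefore correspond to different coordinates, and $C\sqrt{\delta_0}\le\eta$.

So there is a signed permutation $P$ such that each row $i$ of $QP$ that is not bad lies within $\eta$ of the $i$th coordinate vector. Replace each bad row $i$ of $QP$ by the $i$th coordinate vector. The resulting matrix $\tilde Q$ is aligned, and
$$
\|\tilde Q-QP\|_F\le B_1e(Q)/\delta_0 .
$$
The Lipschitz property gives $e(\tilde Q)\le Ce(Q)$. Construct $\tilde Q'$ in the same way, and apply Step 1 and the triangle inequality. ∎

### S4. Proof of Theorem 4.1

The Poincaré inequality tensorizes and passes to linear images. Given $W$, each of $X_1,D,D^+,y,y^+$ therefore satisfies it with a constant $C$. In particular, a centered linear form with coefficient vector $v$ has $j$th absolute moment at most $C_j|v|^j$, and $|\Delta|\le C$. Put $\epsilon=\min(\alpha,\beta)/3$.

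**Step 1. Batch 0.** In group $r$, the vectors $\Gamma_r^{-1}D$ and $\Gamma_r^{-1}D^+$ have independent standardized coordinates, with fourth cumulants $\Delta/2$ and $\Delta/4$. Without truncation, $\hat s(v)$ and $\hat\kappa(v)$ would thus have means
$$
s(v)=\frac1R\sum_r|\Gamma_r^Tv|^2,\qquad\kappa(v)=\frac\Delta R\sum_r\sum_l(\Gamma_r^Tv)_l^4 .
$$
Let $\zeta=\sup_{|v|\le B}\{|\hat s(v)-s(v)|+|\hat\kappa(v)-\kappa(v)|\}$. The truncation bias is at most $C/u$.

For $u\ge1$, the functions $(|x|\wedge u)^2$ and $(|x|\wedge u)^4$ vanish at zero and are $4u^3$-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
E\zeta\le C/u+Cu^3\sqrt{p/M}\le C(p/M)^{1/8}.
$$
For any fixed $\delta$, we therefore have $P(\zeta>\delta)\le\epsilon$ once $n\ge Cp$. From now on, condition on batch 0 and assume $\zeta\le\delta$.

The matrix $(R^{-1}\sum_r\Sigma_r)^{-1/2}$ satisfies the constraints on $W$, so the constraint set is nonempty. Put $Q_r=W\Gamma_r$, $G_r=G(Q_r)$ and $H_r=H(Q_r)$. Let $\bar G,\bar H$ be the averages of $G_r,H_r$ over $r$. Then
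$$
\|Q_r\|\le B^2,\qquad\|\bar G-I_p\|\le2\delta,\qquad\big|\hat\lambda-|\Delta|\min_i\bar H_{ii}\big|\le\delta. \tag{S.9}
$$
Define $\mathcal E=R^{-1}\sum_r\{\|G_r-\bar G\|_F^2+\|H_r-\bar H\|_F^2\}$.

**Step 2. The statistic $T$.** The mean of $\Psi$ in group $r$ is
$$
\theta_r=\big(\mu_r,\ G_r,\ 3\operatorname{diag}(G_r)G_r+\tfrac\Delta2H_r\big).
$$
Let $\mathcal S=R^{-2}\sum_{r<s}|\theta_r-\theta_s|^2$. The map $G\mapsto\operatorname{diag}(G)G$ is $C$-Lipschitz in Frobenius norm on $\{\|G\|\le B^4\}$. Since $|\Delta|\ge\Delta_0$, it follows that
$$
\mathcal U+\mathcal E\le C\mathcal S. \tag{S.10}
$$

Next we show that the covariance matrix of $\Psi$ has operator norm at most $C$. For $j\in\{1,3\}$ and any matrix $A$, the gradient of $(y^{\circ j})^TAy$ is
$$
j\,y^{\circ(j-1)}\circ(Ay)+A^Ty^{\circ j},
$$
where $\circ$ is the entrywise product. The first term has mean square at most $C\|A\|_F^2$, by the Cauchy–Schwarz inequality in each coordinate. For the second, $Ey^{\circ j}=0$ by symmetry, and the Poincaré inequality gives $E(v^Ty^{\circ j})^2\le C|v|^2$. Summing over the columns $v$ of $A$ gives the same bound. One more use of the Poincaré inequality yields $\operatorname{var}\{(y^{\circ j})^TAy\}\le C\|A\|_F^2$. The component $X_1$ has covariance of norm at most $B^2$.

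The statistic $T$ is thus the inner product of two i.i.d. vectors of dimension at most $3Rp^2$. Their covariance has norm at most $C$, and their mean has squared norm $M\mathcal S$. Hence
$$
ET=M\mathcal S,\qquad\operatorname{var}(T)\le C(Rp^2+M\mathcal S). \tag{S.11}
$$

**Step 3. The statistic $\hat\Delta$.** The fourth-moment formula for quadratic forms gives
$$
E\hat\Delta=\frac\Delta{Rp}\sum_r\sum_l(Q_r^TQ_r)_{ll}^2 .
$$
Since $\|Q_r^TQ_r-I_p\|_F=\|G_r-I_p\|_F$, the Cauchy–Schwarz inequality and (S.9) give
$$
|E\hat\Delta-\Delta|\le C\{\delta+(\mathcal E/p)^{1/2}\}.
$$
Also $\operatorname{var}(|y|^4)\le CE|y|^6\le Cp^3$, and likewise for $y^+$. So $\operatorname{var}(\hat\Delta)\le Cp/M$. For $n\ge Cp$, we conclude that
$$
\mathcal E\le\delta^2p\quad\Longrightarrow\quad P(|\hat\Delta-\Delta|>C_1\delta)\le\epsilon, \tag{S.12}
$$
where $C_1$ does not depend on $\delta$. Now fix $\delta\le\delta_0/2$ such that $(C_1+1)\delta<\delta_0\Delta_0/2$.

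**Step 4. Level.** Under $H_0$ we may take all $(\mu_r,\Gamma_r)$ equal, so $\mathcal S=\mathcal E=0$. By (S.11), we can choose $t_0$ so that $P(T>t_0p\sqrt R)\le\epsilon$.

The matrix $\Gamma_1^{-1}$ satisfies the constraints on $W$, and $\kappa$ equals $\Delta$ at each of its rows. Hence $\hat\lambda\ge|\Delta|-\delta$. By (S.12), the second inequality in (4.1) has probability at most $\epsilon$. Including the event $\zeta>\delta$, the level is at most $3\epsilon\le\alpha$.

**Step 5. Power.** There are three cases.

*Case 1: $\mathcal E>\delta^2p$.* Lemma 2.1 and (S.10) give $\mathcal D\le4B^2p\le C\mathcal S$.

*Case 2: $\min_i\bar H_{ii}\ge1-\delta_0$.* Lemma 4.1 applies by (S.9). Since $\|W^{-1}\|\le B$ and $p_r\le c_2/R$, it gives $\mathcal D\le\mathcal U+C\mathcal E\le C\mathcal S$.

In both cases, $\mathcal D\ge Cp\sqrt R/n$ with $C$ large makes $M\mathcal S$ an arbitrarily large multiple of $p\sqrt R$. By (S.11) and Chebyshev's inequality, $T>t_0p\sqrt R$ with probability at least $1-\epsilon$.

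*Case 3: $\mathcal E\le\delta^2p$ and $\min_i\bar H_{ii}<1-\delta_0$.* By (S.9) and (S.12), with probability at least $1-\epsilon$,
$$
|\hat\Delta|-\hat\lambda\ge\delta_0|\Delta|-(C_1+1)\delta>\delta_0\Delta_0/2 .
$$

Including the event $\zeta>\delta$, the power is at least $1-2\epsilon\ge1-\beta$. ∎

### S5. Proofs of Theorem 2.1(a) and Theorem 2.2

Put $\epsilon_0=(1-\alpha-\beta)/3$. Suppose that a prior gives probability at least $1-\epsilon_0$ to a set of alternatives. Suppose also that the resulting mixture is within total variation distance $\epsilon_0$ of a law under which a given test rejects with probability at most $\alpha$. Then that test cannot have power at least $1-\beta$ throughout the set.

Take $F=F_0$, $\mu_r=0$ and $\Gamma_r=O_r$, with $O_1,\dots,O_R$ independent and uniform on $SO(p)$. For $r\ne s$, all entries of $O_r^TO_s$ are at most $1/2$ in absolute value, except with probability $2p^2e^{-p/8}$. On that event,
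$$
\min_P\|O_r-O_sP\|_F^2=2p-2\max_P\operatorname{tr}(O_r^TO_sP)\ge p .
$$
We have $\sum_{r<s}p_rp_s\ge c_1^2/4$. Markov's inequality, applied to the total weight of the exceptional pairs, gives
$$
P(\mathcal D\ge c_1^2p/8)\ge1-4p^2e^{-p/8}.
$$
Since $n\ge12R$, the assumption $n\le cp\sqrt R$ with $c$ small forces $p$ to be large. This probability is then at least $1-\epsilon_0$.

The mixture law of the data is $\bigotimes_r\bar P_{N_r}$. Since $N_r\le c_2n/R\le c_2cp$, Theorem 3.1 applies to each factor and gives
$$
1+\chi^2\Big(\bigotimes_r\bar P_{N_r},\,q^{\otimes n}\Big)\le\exp\Big(C\sum_r\frac{N_r^2}{p^2}\Big)\le\exp\Big(\frac{Cn^2}{Rp^2}\Big).
$$
For small $c$, the mixture is therefore within $\epsilon_0/2$ of $q^{\otimes n}$ in total variation. A distribution-free test has level $\alpha$ under $q^{\otimes n}$. This proves Theorem 2.2.

For Theorem 2.1(a), use the null prior $\Gamma_1=\dots=\Gamma_R=O$, with the same $F$ and $\mu_r$. Its mixture is $\bar P_n$, which is also within $\epsilon_0/2$ of $q^{\otimes n}$ when $n\le cp$. This gives the lower bound. The upper bound holds because $\mathcal D\le4B^2p$ for every parameter. ∎

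### S6. Proof of Theorem 2.1(b)

The upper bound is Theorem 4.1. For the lower bound, we mix the coordinates slightly, and differently in each group. We then show that the result resembles a homogeneous population with a smoothed component law.

**Step 1. A Hellinger bound.** Write $d_H(g,g')=\|\sqrt g-\sqrt{g'}\|_2$ for two densities. This distance dominates total variation. Let $f_N$ be the density of $F_0^{\otimes N}$. For positive semidefinite $S_0,S_1$, we claim that
$$
d_H^2\{f_N*N(0,S_0),\,f_N*N(0,S_1)\}\le C\|S_1-S_0\|_F^2. \tag{S.13}
$$
Put $\dot S=S_1-S_0$, $S_v=S_0+v\dot S$ and $g_v=f_N*N(0,S_v)$ for $v\in[0,1]$. Then $\partial_vg_v=\frac12\operatorname{tr}(\dot S\nabla^2f_N)*N(0,S_v)$. By the Cauchy–Schwarz inequality,
$$
\int\frac{(\partial_vg_v)^2}{g_v}\le\frac14E\Big\{\sum_{i\ne j}\dot S_{ij}V'(z_i)V'(z_j)+\sum_i\dot S_{ii}(V'^2-V'')(z_i)\Big\}^2,
$$
where the $z_i$ are i.i.d. with law $F_0$. Since $EV'=E(V'^2-V'')=0$, terms with different index sets are orthogonal. The right side is therefore at most $C\|\dot S\|_F^2$. Integrating $\|\partial_v\sqrt{g_v}\|_2$ over $[0,1]$ proves (S.13).

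**Step 2. The hypotheses.** Let $t=c_0\sqrt R/n$ for a small constant $c_0$. Note that $t\le c_0$.

Under the null, all $np$ entries of the data are i.i.d. with law $F_0*N(0,t)$. This is model (2.1) with $\Gamma_r=\sqrt{1+t}\,I_p$. The standardized component law has Poincaré constant at most $(9/8+t)/(1+t)\le9/8$ and excess kurtosis $-1/\{8(1+t)^2\}$. So Conditions 2 and 3 hold for small $c_0$.

Under the alternative, take $F=F_0$ and $\mu_r=0$. Split the coordinates into blocks of sizes $k_1=\lfloor p/2\rfloor$ and $k_2=p-k_1$, and let
$$
\Gamma_r=\begin{pmatrix}I&A_r'\\0&I\end{pmatrix}\begin{pmatrix}I&0\\A_r&I\end{pmatrix}.
$$
All entries of all the $A_r$ and $A_r'$ are independent centered normal variables. Their variances are $t/k_1$ for $A_r$ and $t/\{(1+t)k_2\}$ for $A_r'$.

**Step 3. Distance between the laws.** First apply only the right-hand factor of $\Gamma_r$. Condition on the $N_r\times k_1$ matrix $\Xi$ of first-block coordinates in group $r$. The $k_2$ columns of the second block are then independent, with law $f_{N_r}*N(0,S)$, where $S=t\,\Xi\Xi^T/k_1$. Moreover,
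$$
E\|S-tI\|_F^2\le Ct^2N_r^2/p .
$$
Squared Hellinger distance is subadditive over products. By (S.13), replacing $S$ by $tI$ in all columns and all groups changes the law by at most
$$
Ct^2\sum_rN_r^2\le Cc_0^2
$$
in squared Hellinger distance.

Now apply the left-hand factor to both laws, which cannot increase their distance. In the modified law, the second block has i.i.d. entries of variance $1+t$ and is independent of the first block. The same argument therefore applies with the two blocks exchanged, and it leads to the null law. Hence the alternative mixture is within $Cc_0$ of the null law in total variation.

**Step 4. Separation.** The standard bound on the norm of a Gaussian matrix gives $E\|A_r\|^4+E\|A_r'\|^4\le Ct^2$. So all $2R$ of these norms are at most $1/5$, except with probability $CRt^2\le Cc_0^2$. On that event $\|\Gamma_r-I_p\|\le1/4$ for every $r$, and Condition 3 holds.

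On the same event, each column of $\Gamma_r$ is within $1/2$ of the corresponding column of $\Gamma_s$. It is at distance at least $\sqrt2-1/2$ from every other signed column of $\Gamma_s$. So $P=I_p$ attains the minimum in Definition 1. The lower left block of $\Gamma_r$ is $A_r$, and thus
$$
\mathcal D\ge\frac{c_1^2}{R^2}\sum_{r<s}\|A_r-A_s\|_F^2 .
$$
The right side has the law of $c_1^2t(Rk_1)^{-1}\chi^2_{(R-1)k_1k_2}$. For a small enough $c$, it is at least $ctp$ with probability at least $1-\epsilon_0/2$.

Choose $c_0$ so that the distance in Step 3 is at most $\epsilon_0$ and the exceptional probability $Cc_0^2$ is at most $\epsilon_0/2$. The argument at the start of S5 then gives $\varepsilon_*^2\ge c\,p\sqrt R/n$. ∎
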